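# Exact Clustering by Synchronization Can Take $2^{n^{\Omega(1)}}$ Iterations in High Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Clustering by synchronization (SynC) moves each point towards its $\varepsilon$-neighbors by a Kuramoto update until the neighborhoods settle. Its running time is usually stated in terms of the number $T$ of iterations, for which no polynomial bound has been available. We prove that none exists. For every fixed radius $\varepsilon>0$ there is a $c>0$ such that, for infinitely many $n$, some normalized dataset of $n$ points makes the neighborhoods change at least $2^{n^c}$ times. The exact termination criterion of EGG-SynC fails in each of the first $2^{n^c}$ iterations on these datasets. The datasets contain repeated points, their dimension grows polynomially with $n$, and the updates are evaluated in exact arithmetic.

The cause is the sine in the update. If $\sin x$ is replaced by $x$, the process is known to stop within $O(n^4)$ iterations in every dimension.

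## 1 INTRODUCTION

SynC [3] treats data points as coupled oscillators and reports the groups that synchronize. The original algorithm stops when an order parameter passes a threshold, which may happen before the clusters are determined. Jørgensen and Assent [11] therefore proposed EGG-SynC, which iterates until a synchronization criterion holds, and they made each iteration much faster. Exactness has a price, however. In one of their experiments it raises the number of iterations from 7 to 343.

The bound $O(Tn^2d)$ does not say how high this price can be. There is good reason to expect a polynomial answer. For small $\varepsilon$ the sine is evaluated only where it is almost linear, and the linear process has a polynomial bound that does not depend on the dimension [12]. We show that this expectation fails for every fixed $\varepsilon$.

**Our contributions.** We give:

- a lower bound of $2^{n^c}$ iterations for exact SynC on min/max-normalized data of dimension at most $n$, where $c>0$ depends only on $\varepsilon$ (Theorem 4.8),
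- a reusable gadget in which the sine moves a point out of range of all its neighbors in one step,
- and a construction that repairs the displacements caused by exponentially many interactions, using polynomially many points.

The bound applies to every implementation that carries out the iterations exactly, whatever index structure or parallel hardware it uses. It is not a lower bound for algorithms that find the clusters by other means.

## 2 RELATED WORK

Work on the efficiency of SynC has concentrated on the cost of an iteration and the size of the input. FSynC [8] uses an R-tree, LSSPC [17] reduces the dataset, and PSynC [6] partitions it. EGG-SynC [11] summarizes grid cells on a GPU. We know of no earlier superpolynomial lower bound on the number of iterations.

Replacing $\sin x$ by $x$ gives the Hegselmann–Krause model [10], and linearized updates have also been used for clustering [7]. Bhattacharyya et al. [2] proved that this model stops in polynomial time in every dimension, and Martinsson [12] obtained $O(n^4)$. Wedin and Hegarty [15] gave a quadratic lower bound, which Ye and Goel [16] recently raised to $\Omega(n^3)$. Like these constructions, ours uses repeated points as slowly moving masses. With unequal radii the linear model need not converge [9]. Here all points have the same Euclidean radius.

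Chazelle's $s$-energy [4, 5] covers averaging over arbitrary sequences of undirected graphs, including Kuramoto updates. Applied to each coordinate, [5, Theorem 1.1] bounds the number of SynC iterations with two neighbors more than $\varepsilon/2$ apart by $O(d^{3/2}\varepsilon^{-1}(4n)^n)$. Our result shows that an exponential dependence on a power of $n$ is necessary.

Changing degrees can slow averaging exponentially when an adversary chooses the graphs. This is due to Cao, Spielman and Morse; see Olshevsky and Tsitsiklis [13] and the related example of Avin et al. [1]. Our repair mechanism uses the same effect, but the graphs must arise from the positions of the points. Chaining gadgets so that each restarts the previous one follows Vattani's lower bound for $k$-means [14].

## 3 CLUSTERING BY SYNCHRONIZATION

A dataset is a list of $n$ points in $[0,1]^d$, with repetitions allowed. Two points are *adjacent* if their Euclidean distance is at most $\varepsilon$. Let $N_\varepsilon(x)$ be the list of points adjacent to $x$, including $x$. An iteration, also called a *step*, simultaneously replaces every $x$ by

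$$x'=x+\frac1{|N_\varepsilon(x)|}\sum_{y\in N_\varepsilon(x)}\sin(y-x),\tag{1}$$

where the sine acts on each coordinate. The clusters are the neighborhoods once these have stopped changing. The synchronization criterion [11, Definition 4.2] requires, among other things, that no two points have distance in $(\varepsilon/2,\varepsilon]$.

Equal points stay equal, so we treat them as one *site* with a multiplicity. Equation 1 commutes with translations and with permutations of the coordinates.

Repeating every coordinate $b$ times turns a run with radius $\varepsilon/\sqrt b$ into a run with radius $\varepsilon$. It therefore suffices to consider sufficiently small $\varepsilon$, which we do from now on.

## 4 A SLOW DATASET

A single point, the *token*, travels among massive *anchors* arranged in levels $0,\dots,K$. In each step it jumps almost to the weighted mean of its neighbors, so anchors of increasing mass can lead it along a track. At the end of a track, the sine releases it. For the origin and the three permutations of $(2a,-a,-a)$, the mean of the sines of the differences is

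$$\tfrac13(\sin 2a-2\sin a)\,(1,1,1)\ne0 .$$

The token thus leaves the plane of the three points and moves away from all of them.

Every contact also pulls on the anchors. We cancel most of this pull by placing mirror images of the construction around a large torus. What remains is mainly a slow shrinking of the torus. Level $k$ is repaired by the token's arrivals from a light anchor, and that anchor is reset whenever the token waits at level $k+1$. A reset barely moves the heavy anchors of level $k+1$, so it is enough to visit that level much less often.

The parameters are fixed in the order

$$\varepsilon;\qquad \gamma,\eta,J,h,\vartheta,\delta;\qquad q;\qquad \lambda;\qquad L;\qquad K .$$

Asymptotic notation refers to $K\to\infty$ unless stated otherwise.

### 4.1 The plan

We first describe the anchors as balls in an auxiliary space with orthonormal basis $e_{i,k}$, where $1\le i\le10$ and $k\in\mathbb Z$. The *ball of* a point $v$ has center $v$ and radius $\|v\|$. The *power* of a point $p$ with respect to this ball is $\|p-v\|^2-\|v\|^2$.

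**Lemma 4.1 (Stations).** *There are finitely supported rational points $s_k,y_k,c_k,u_k,b_k,o_k$, called stations, in the span of the $e_{i,k}$ with $i\le6$. They have mutual distances at least 1, $\|s_k\|=1$, and the shift $e_{i,k}\mapsto e_{i,k+1}$ raises their indices by one. Their powers are as follows.*

| ball of | power $\le-1$ | power $0$ |
|---|---|---|
| $c_k$ | $c_k,\ y_k,\ s_{k+1}$ | none |
| $u_k$ | $u_k,\ c_k,\ s_{k+1}$ | none |
| $b_k$ | $b_k,\ u_{k-1},\ s_{k+1}$ | $c_{k+1}$ |
| $o_k$ | $o_k,\ s_{k+1}$ | $b_k$ |

*In each row, every station not listed has power at least 1.* The proof is in Appendix A.

Scale the stations by $\gamma$, a small absolute multiple of $\varepsilon$, so that their norms are at most $\varepsilon/1000$. Choose $\eta\in[\varepsilon^3/200,\varepsilon^3/100]$ so that all their coordinates are integer multiples of $\eta$.

*4.1.1 Tracks.* Tracks are paths in the grid of step $\eta$. Fix a height in $[\varepsilon/400,\varepsilon/200]$ that is a multiple of $\eta$. A *bridge* from $p$ to $p'$ rises to this height in an unused direction, follows a shortest grid path, and descends to $p'$.

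Write $f=\eta e_{7,k}$. The track $p_0,\dots,p_J$ of level $k$ is

$$o_k\ \Rightarrow\ s_k-2f\ \to\ s_k-5f\ \Rightarrow\ s_k+2f\ \to\ s_k+5f\ \Rightarrow\ y_k .$$

Single arrows are straight segments. Double arrows are bridges in the directions $e_{8,k},e_{9,k},e_{10,k}$. The construction gives the following properties.

- $J=\Theta(\varepsilon^{-2})$ as $\varepsilon\to0$, and all track points have norm at most $\varepsilon/100$.
- Nonconsecutive track points are at least $\sqrt2\eta$ apart.
- The track is at least $\gamma/2$ away from other tracks and from all stations except $o_k,s_k,y_k$.
- Track points have power at least $\gamma^2$ with respect to each ball of Lemma 4.1 that contains none of $o_k,s_k,y_k$.

The *gates* are $p_g=s_k-4f$ and $p_{g'}=s_k+4f$. Their *stops* are $s_k-f$ and $s_k+f$, respectively. Put $\Lambda=1000$. For a gate $p_j$, define

$$Y_j(z)=\frac{z+\Lambda^{j-1}p_{j-1}+\Lambda^jp_j}{1+\Lambda^{j-1}+\Lambda^j}.$$

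*4.1.2 Anchors.* Define $a>0$ by $6a^2=\varepsilon^2-\eta^2/4$, and put

$$h=\tfrac2{\sqrt3}\sin a\,(1-\cos a),\qquad \vartheta=\frac h{10J},\qquad \delta=\eta^2\Lambda^{-J-1}.$$

For small $\varepsilon$ we have $3\eta<h<8\eta$, $h^3\le\vartheta/10$ and $\delta\le\vartheta^2/100$. Fix an integer $q\ge100\varepsilon^2/\delta$. Let $K$ be a large multiple of $6q$, and put $M=K^{20}$.

An anchor $A$ has a center, a mass $M_A$ and a radius $r_A$. We write $\ell_A=(\varepsilon^2-r_A^2)^{1/2}$, so that $\ell_A\ge0.99\varepsilon$. Each level $k\in\{0,\dots,K\}$ has the following anchors.

| anchor | center | mass | $r_A^2$ |
|---|---|---|---|
| counter $C_k$ | $c_k$ | $K^2$ | $\lVert c_k\rVert^2$ |
| $U_k$ | $u_k$ | $K^4$ | $\lVert u_k\rVert^2$ |
| $B_k$ | $b_k$ | $K^7$ | $\lVert b_k\rVert^2+\vartheta^2$ |
| $O_k$ | $o_k$ | $K^9$ | $\lVert o_k\rVert^2+\ell_{B_k}^2/q+K^{-2}$ |
| timer $Z_k$ | $s_k+f$ | $M$ | $(6\eta)^2$ |
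| $H_j$, $1\le j\le J$ | $p_j$ | $\Lambda^jM$ | $(1.2\eta)^2$ |
| engine $E_k=H_{J+1}$ | $y_k$ | $\Lambda^{J+1}M$ | $(\eta/2)^2$ |

There is one exception. If $p_j$ is a gate with stop $z^*$, then $H_{j+1}$ has radius $\|Y_j(z^*)-p_{j+1}\|$, which lies in $(\eta,1.01\eta)$.

The first four anchors are *light*, and the others are *heavy*. All anchors except timers and engines are *pinned*.

We now identify $e_{i,k}$ with $e_{i,k+L}$. For large $L$ this preserves all distances between objects whose levels differ by less than $L/2$. Corresponding anchors whose levels are congruent modulo $L$ have the same *type*.

### 4.2 From the plan to a dataset

*4.2.1 Coordinates.* Let $1/\lambda$ be a positive integer. Put $P=M/\lambda$, which is even, and $Q=P^3$.

A *circle* is a block of $Q$ coordinates. It contains an isometric copy of $\mathbb C$, given by

$$z\mapsto\Big(\sqrt{2/Q}\ \operatorname{Re}\big(ze^{-2\pi ij/Q}\big)\Big)_{j\in\mathbb Z_Q}.$$

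A circle of *step* $\ell$ has radius $R=P\ell/2\pi$. The *label* $\nu\in\mathbb R/P\mathbb Z$ denotes its point $Re^{2\pi i\nu/P}$. For an integer $\nu^*$, the reflection $\nu\mapsto2\nu^*-\nu$ is induced by a permutation of the $Q$ coordinates.

The data space consists of:

- $10L$ *plan circles* of step $\eta$, one for each coordinate of the plan,
- $q$ *private circles* of step $\ell_A$ for each pinned type $A$, and one for each timer type,
- and an *engine block* of $q+1$ coordinate triples for each engine type.

The number $N$ of circles is proportional to $L$. An engine block has *form* $(\alpha,\beta,\sigma)$ if its first triple is $(\sigma,\sigma,\sigma)$ and the others are $(\beta,\alpha,\alpha)$. It is *neutral* if

$$\alpha=-a-\arcsin\frac{\sin a}q,\qquad \beta=2a+\arcsin\frac{\sin2a}q,\qquad\sigma=0.\tag2$$

*4.2.2 Base sites.* The token is a site of multiplicity 1 with center $o_K$. Each anchor consists of several sites, its *members*, which share its mass equally. These are the *base sites*. A base site with center $p$ has plan labels $p/\eta$, private labels 0 and neutral engine blocks, with the following exceptions.

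- A pinned anchor has $q$ members. The $i$-th has label 1 on the $i$-th private circle of its type.
- A timer has two members, with labels $\pm1$ on the private circle of its type.
- An engine has three members. In the block of its type, their first triples are the three permutations of $(2a,-a,-a)$, and all other triples equal $(2a,-a,-a)$.

Finally, on the first plan circle we decrease the modulus by $\lambda(K+1-k)$ for heavy anchors of level $k$, and by $\lambda(K-k)$ for light ones.

*4.2.3 Symmetry.* Let $\Gamma$ be the group of coordinate permutations generated by:

- for each pinned member, the simultaneous reflection about its labels on all plan circles and all private circles of pinned types,
- the permutations of the $q$ private circles of each pinned type,
- the reflections $\nu\mapsto-\nu$ and $\nu\mapsto2-\nu$ on each timer circle,
- and, in each engine block, the permutations of the triples and within each triple.

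The dataset is the union of the $\Gamma$-orbits of the base sites. Each site has the multiplicity of its base site. Since $N$ is constant, $n=K^{O(1)}$ and $d=O(K^{60})$.

The state remains $\Gamma$-invariant, and a symmetry that fixes a site fixes it forever. So it suffices to follow the base sites. In particular, their engine blocks keep the form $(\alpha,\beta,\sigma)$, except for an engine's own block.

*4.2.4 Tame states.* For a base site, let $z_c\in\mathbb C$ be its projection to the plane of circle $c$. We use the following quantities.

- The *depths* are $\rho_c=R_c-|z_c|$. Their sum is the *total depth*.
- The *remainder* is the part of the circle coordinates orthogonal to all these planes.
- The vectors $w$ and $\xi$ list the numbers $\operatorname{Im}z_c$ over the plan circles and over the private circles of pinned types, respectively.
- The vector $\zeta$ lists the numbers $-\sqrt3\sigma$ over the engine blocks, with 0 for an engine's own block.

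The members of an anchor $A$ have common values $w_A$ and $\zeta_A$. The *centroid* of a pinned anchor is the $\xi$-vector that equals $\ell_A/q$ on its private circles and 0 elsewhere. The level of the token is the level it is visiting, as defined in Section 4.3.

**Definition 4.2 (Tame state).** A state is tame if its base sites satisfy these conditions.

1. Remainders have norm at most $Q^{-1/2}$, and depths have absolute value at most $K$.
2. If the levels of two sites differ by at most 2, their depth vectors are within $\sqrt\delta/2$. If the levels differ by at least $L/2$, their total depths differ by more than $2\varepsilon\sqrt N$.
3. Engine blocks are within $o(1)$ of their initial values. The token and each counter may have one exceptional block. There, $\alpha$ and $\beta$ are within $2a/q+o(1)$ of neutral, and the entry of $\zeta$ lies in $[-o(1),1.01h]$.
4. For the token, timers and engines, $\|w\|\le\varepsilon/50$, and $\xi$ is within $o(1)$ of the convex hull of 0 and the centroids.

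In a tame state, the dataset behaves as the plan suggests.

**Lemma 4.3 (Reduction to the plan).** *In a tame state the following hold.*

*(a) Every adjacent pair of distinct sites is a $\Gamma$-image of the token and a member. The token is adjacent to all members of an anchor, in which case it* sees *the anchor, or to none. A seen member is adjacent to exactly two copies of the token, or $q+1$ copies if it belongs to an engine.*

*(b) The token sees no anchor whose level differs from its own by $L/2$ or more. For any other anchor $A$, put*
$$F_A=\|w-w_A\|^2+\|\zeta-\zeta_A\|^2-r_A^2 .$$
*The token does not see $A$ if $F_A>\delta$. It sees $A$ if $F_A<-\delta$ and their levels differ by at most 2.*

*(c) A pinned member has $w$ and $\xi$ within $O(K/P)$ of its initial labels multiplied by the steps. For adjacent sites $x,y$, the circle coordinates of $\sin(y-x)$ and $y-x$ differ by $O(1/Q)$ in norm.*

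The proof is in Appendix B.

Let $\kappa_A$ be the fraction of the neighbors of a seen member of $A$ that are copies of the token. By (a), $\kappa_A=\Theta(1/M_A)$. For a timer it is $(4+o(1))/M$.

### 4.3 The run

**Definition 4.4 (Regular run).** A *visit* to level $k$ has three phases.

1. *Entry.* In one step the token sees $B_k$ and possibly some of $C_{k+1},U_{k+1},U_{k-1}$. For at most $K$ steps it sees only $B_k$. In one last step it sees exactly $B_k$ and $O_k$. Before that step, its engine coordinates are within $2/K$ of those of $O_k$.
2. *Ride.* For $j=1,\dots,J+1$ there is a step in which the token first sees $H_j$. Any other anchors seen in that step are among $H_{j-1},H_{j-2},Z_k,O_k,C_k$ and the light anchors of level $k-1$. Steps $j=g$ and $j=g'$ are each followed by a *wait* of between $M/10$ and $M/6$ steps. During a wait the token sees exactly $H_{j-1},H_j,Z_k$ and the light anchors of level $k-1$. Step $J+1$ is the *throw*.
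3. *Exit.* In one step the token sees only $C_k$. Then either a visit to level $k-1$ begins, or the level *overflows*. In an overflow the token sees exactly $C_k$ and $U_k$ for one step, and a visit to level $k+1$ begins.

A regular run is a sequence of visits that starts with a ride at level $K$ and ends when level $K$ overflows. Level 0 overflows at every visit. A level $k\ge1$ overflows after $\Theta(K^2)$ visits, counted from the last visit to level $k+1$ or from the start.

The main difficulty is that errors must not accumulate over exponentially many steps. The next lemma controls them. Attach a number $\phi$ to the token and a number $\phi_A$ to each anchor. Unseen anchors keep their values. For the token and the seen anchors, let

$$\phi'=\phi+\sum_{A\text{ seen}}\frac{M_A}{D}\theta_A(\phi_A-\phi)+e,\qquad
\phi_A'=\phi_A+\kappa_A\big(\theta_A(\phi-\phi_A)+e_A\big),\tag3$$

where $D=1+\sum_{A\text{ seen}}M_A$. The factors $\theta_A\in[1/2,1]$ and the *sources* $e,e_A$ may change from step to step. Write $\mu_k$ for the value of $Z_k$, and put $\mu_{K+1}=0$.

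**Lemma 4.5 (Bounded drift).** *Let (3) hold along an initial part of a regular run. Suppose that initially the token has value 0, the heavy anchors of level $k$ have value $\mu_k$, and its light anchors have value $\mu_{k+1}$. For every $C_0$ there are $C_1,c_1>0$, independent of $\lambda\in(0,1]$, $L$ and $K$, such that the following hold.*

*(a) Suppose that all $\theta_A=1$, all sources have absolute value at most $C_0\lambda/M$, and initially $|\mu_k-\mu_{k+1}|\le\lambda$. Then $\mu_{k+1}$, the anchors of level $k$, and the token during visits to level $k$ stay within $C_1\lambda+o(1)$ of $\mu_k$.*

*(b) Suppose in addition that initially $\mu_k-\mu_{k+1}=\lambda$, all sources are at least $-o(1/M)$, and the timer's source during waits is at least $\varepsilon\lambda/M$. Then always $\mu_k-\mu_{k+1}\ge c_1\lambda-o(1)$ for $k\ge1$.*

*(c) Suppose instead that all values start at 0, there are no sources, and $1-\theta_{O_k}=O(K^{-2})$ in the last step of each entry. Allow each throw to give the token an arbitrary value in $[-1,1]$. Then the value is $O(1/K)$ for every anchor other than a counter, for the token before each step of a ride, and for $C_k$ at the end of each wait at level $k+1$.*

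*In both (a) and (c), the values of $B_k$ and $O_k$ differ by $O(K^{-2})$.* The proof is in Appendix C.

We apply this lemma to the depths, the remainders and the engine coordinates.

**Lemma 4.6 (Anchors stay in place).** *Choose $\lambda$ sufficiently small, then $L$ sufficiently large, then $K$ sufficiently large. Suppose that the first $t$ steps are an initial part of a regular run, and that each starts from a tame state. Then the resulting state satisfies conditions 1 and 2 of Definition 4.2.*

*Moreover, up to that time, engine coordinates are within $O(1/K)$ of their initial values in all cases listed in Lemma 4.5(c). The depths and engine coordinates of $B_k$ and $O_k$ agree up to $O(K^{-2})$.* The proof is in Appendix D.

**Lemma 4.7 (The token follows the plan).** *Under the assumptions of Lemma 4.6, the state after $t$ steps is tame. Unless the regular run has ended, the next step continues it.* The proof is in Appendix E.

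These lemmas give the main result.

**Theorem 4.8 (Slow synchronization).** *For every $\varepsilon>0$ there is a $c>0$ with the following property. For infinitely many $n$ there is a min/max-normalized dataset of $n$ points in $[0,1]^d$, with repetitions, $d\le n$ and $O(\log n)$-bit coordinates, such that under Equation 1:*

1. *the neighborhoods change at least $2^{n^c}$ times, and*
2. *in each of the first $2^{n^c}$ iterations, two points have distance in $(\varepsilon/2,\varepsilon]$.*

*In particular, EGG-SynC in exact arithmetic performs at least $2^{n^c}$ iterations.*

*Proof.* By Section 3 we may assume that $\varepsilon$ is small. By Lemma 4.7 and induction from $t=0$, the dataset of Section 4.2 performs a complete regular run.

After the token enters a level $k\ge1$ from above, it descends to level $k-1$ at least twice before level $k$ overflows. The same holds for level $K$ from the start. So there are at least $2^K$ visits, and each changes the neighborhoods. In every step the token sees an anchor, whose members are more than $\varepsilon/2$ away by tameness. Since $n=K^{O(1)}$, we have $2^K\ge2^{n^c}$ for some $c>0$. The orbit of the token alone has more than $P^4$ sites, while $d=O(P^3)$, so $d\le n$.

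To normalize the data, add $1/2$ to every coordinate. All coordinates then lie in $[0.4,0.6]$, and they stay there because (1) takes convex combinations in each coordinate. Add the points $(0,\dots,0)$ and $(1,\dots,1)$, which never have another neighbor.

Finally, round the initial coordinates to a dyadic grid of step $\Theta(Q^{-2})$. Rounding commutes with $\Gamma$ and moves each site by $O(Q^{-3/2})$. In (3), a change of the initial values changes later values by no more than the same amount. All estimates therefore remain valid. □

## 5 CONCLUSION

For every fixed radius, exact clustering by synchronization can need $2^{n^{\Omega(1)}}$ iterations on normalized high-dimensional data. Faster neighborhood queries cannot give it a polynomial worst-case running time. Replacing the sine by the identity does, although it changes the cluster model.

The exponent in our bound is very small, and the datasets are highly symmetric, so the result says little about typical inputs. It does not cover fixed dimension, and it leaves open whether the clusters can be computed efficiently without following the iterations.

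## A PROOF OF LEMMA 4.1

*Proof.* Put $s_k=e_{1,k}$ and $y_k=e_{2,k}$. We construct $c,u,b,o$ in stages $i=3,4,5,6$. A station of stage $i$ has the form $v_k+t_ie_{i,k}$, where $v_k$ lies in the span of the earlier stages and $t_i\ge1$ is an integer.

An earlier station $p$ has power $\|p\|^2-2\langle p,v_k\rangle$ with respect to the new ball. If $p$ is listed in the table, prescribe $\langle p,v_k\rangle$ so that this power is $-1$ or 0, as required. Otherwise prescribe $\langle p,v_k\rangle=0$, which gives power $\|p\|^2\ge1$.

These equations are triangular in the stages. Solving them stage by stage gives a rational, finitely supported $v_k$, compatible with the shift.

It remains to keep each new station $p$ out of the other balls constructed so far. For their centers $v$, the products $\langle p,v\rangle$ are bounded independently of $t_i$. Hence $\|p\|^2-2\langle p,v\rangle\ge1$ for large $t_i$. The coordinates $t_i$ also give the mutual distances. □

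## B PROOF OF LEMMA 4.3

*Proof.* (a) By induction on products of generators, an element of $\Gamma$ acts on the private labels of pinned types by

$$\nu\mapsto\pm\pi\nu+2v .$$

Here $\pi$ permutes circles within types, and $v$ is an integer vector. Its sum is 0 for the sign $+$ and 1 for the sign $-$. The same element acts on the plan labels by $\nu\mapsto\pm\nu+2\sum_iv_ip^{(i)}/\eta$, where $p^{(i)}$ is the center of the type that owns circle $i$.

Two facts follow. If $2v\equiv0\pmod P$, the element fixes the plan labels. Every copy of a pinned member has $\sum_i\nu_i\equiv1$ and plan labels $\sum_i\nu_ip^{(i)}/\eta$.

The *pattern* of a site records its initial private labels. For each triple, it also records whether the triple is initially constant and, if not, where its largest entry lies. By the two facts, distinct sites of one orbit have distinct patterns.

A copy of the token has only even labels and exactly one constant triple per block. A copy of a member has exactly one deviation from this: an odd label, or a block without a constant triple. The deviation identifies its type. So distinct sites with equal patterns have levels at least $L$ apart. They are not adjacent, by condition 2 and the Cauchy–Schwarz inequality, because total depth is constant on orbits.

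By tameness, every label or triple in which two patterns differ contributes at least $(0.9\varepsilon)^2$ to the squared distance. The contribution exceeds $\varepsilon^2$ if the labels differ by at least 2, or if both triples are nonconstant. So adjacent sites differ in one place only, either by consecutive labels or by a constant and a nonconstant triple.

Since $P$ is even, one of the two sites is then a copy of the token and the other is a copy of a member. Map the first to the base token. The second becomes a base member; for pinned types this uses $\sum_i\nu_i\equiv1$.

The stabilizer of the token permutes the members of an anchor transitively, so they are equally far from it. The copies of the token that can be adjacent to a member arise by changing its odd label by $\pm1$, or by making one of its $q+1$ triples constant. Each is the image of the token under a symmetry that fixes the member. This proves (a).

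(c) A pinned member is fixed by its own reflection. On each reflected circle it therefore stays on a fixed line through 0. It cannot change sides, since its depth is at most $K$ and it moves by at most $\varepsilon$ per step. Its labels are thus constant, which gives the first claim.

For adjacent sites, the difference $u$ of their circle coordinates has $\|u\|\le\varepsilon$. Condition 1 gives $\|u\|_\infty=O(Q^{-1/2})$. Hence $\|\sin u-u\|\le\|u\|_\infty^2\|u\|/6=O(1/Q)$.

(b) Distant levels are separated by condition 2. For base sites, $\operatorname{Re}z_c=|z_c|-O(1/P)$. Their squared distance on the circles is therefore

$$\sum_c(\Delta\operatorname{Im}z_c)^2+\|\Delta\rho\|^2+O(K/P),\tag4$$

where $\Delta$ denotes the difference between the two sites.

By conditions 3 and 4, the private circles and engine blocks contribute $\ell_A^2+\|\zeta-\zeta_A\|^2$, apart from the depths, with error at most $20\varepsilon^2/q+o(1)$. For an engine this uses

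$$(2a-\sigma)^2+2(a+\sigma)^2=6a^2+3\sigma^2 .$$

Thus the squared distance from the token to a member is $\varepsilon^2+F_A+\|\Delta\rho\|^2$, with error below $\delta/2$. The depth term is nonnegative. It is at most $\delta/4$ if the levels differ by at most 2. □

## C PROOF OF LEMMA 4.5

*Proof.* We use induction on time. Assume that at all earlier times the values listed in (a) were within a constant $W\ge2$ of $\mu_k$. In case (c) this holds with $W=2$. In case (a) we choose $W$ in Step 5. Put $\omega=WK^{-2}$.

The implied constants below, and the positive constants $c$ and $C$, do not depend on $W,\lambda,L,K$. By (3), every value is a convex combination of earlier values plus source terms.

*Step 1: one ride.* Give the token weight $D$, and give anchor $A$ weight $M_A/\kappa_A=\Theta(M_A^2)$. Without sources, (3) preserves the weighted sum of all values while the seen anchors stay the same. This is the usual degree-weighted invariant of averaging; see [13].

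In a ride, the set of seen anchors changes $O(1)$ times, and always $D=\Theta(M)$. The weighted sum of a nonnegative solution therefore grows by at most a constant factor. Apply this to a solution that starts with a single 1. It follows that, within a ride, a heavy anchor depends

- on an earlier value of the token with coefficient $O(1/M)$, and
- on an earlier value of a light anchor with coefficient $O(K^{18}/M^2)=O(K^{-2}/M)$.

Call the token's value at the start of a ride the *arrival value*. The ride maps the vector $\Phi$ of heavy values of its level to

$$\Phi'=X\Phi+(\text{arrival term})+(\text{light terms})+(\text{source term}).\tag5$$

In each row, the coefficients of the first three parts are nonnegative and sum to 1. The arrival coefficient is $O(1/M)$, and the light coefficients total $O(K^{-2}/M)$. Summing over the $O(M)$ steps shows that the source term is $O(\lambda/M)$. In case (c) it is zero, and we read $\lambda=0$ below.

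Let $S=\{Z,H_{g-1},H_g,H_{g'-1},H_{g'}\}$, where $Z$ is the timer of the level. The coefficients have three properties.

(i) *If $A\notin S$, then $X_{AA}\ge1-C/M$. If $A\in S$, then $\sum_{A'\in S}X_{AA'}\ge1-C/M$.* An anchor outside $S$ is seen in $O(1)$ steps. It changes only in these steps, and it affects other anchors only through the resulting token values. The same bounds hold for an initial part of a ride.

(ii) *If $A\in S$, then $X_{AZ}\ge c$ and $X_{ZA}\ge c$.* During a ride, a heavy anchor retains a fraction $(1-C/M)^{O(M)}\ge c$ of any value it holds. Each step of a wait transfers a fraction at least $c/M$ between any two of its three heavy anchors, through the token. A wait has at least $M/10$ steps, and $Z$ takes part in both waits.

(iii) *$H_1$ depends on the arrival value, and $H_{j+1}$ depends on $H_j$, with coefficient at least $c/M$.* The first claim follows from the first step of the ride. For the second, $H_j$ is the heaviest anchor seen in the step before $H_{j+1}$ is first seen.

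*Step 2: resets.* By (i) and (ii), a ride multiplies the spread of the values on $S$ by at most $1-c$ and adds $O(W/M)$. The spread starts at 0, so it stays $O(W/M)$. By (i), $\mu_k$ changes by $O(W/M)$ during a visit.

Consider a wait at level $k+1$. In each step the token keeps at most $2/3$ of its own value and gives weight $O(K^9/M)$ to light anchors. After $K$ steps it is therefore within $O(\omega)$ of $\mu_{k+1}$. The light anchors of level $k$ approach it at rate $\Omega(K^{-9})$ for $\Theta(K^{20})$ steps. So they end the wait within $O(\omega)$ of $\mu_{k+1}$.

Before the next such wait, $U_k$ and $O_k$ are seen $O(K^2)$ times, and $B_k$ is seen $O(K^3)$ times. Given their masses, all three stay within $O(\omega)$ of $\mu_{k+1}$. The initial values give the same conclusion before the first reset and at level $K$. This proves the last claim of the lemma.

Since $M_{B_k}/M_{O_k}=K^{-2}$ and $1-\theta_{O_k}=O(K^{-2})$, every arrival value at level $k$ is within $O(\omega)$ of $\mu_{k+1}$.

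*Step 3: old values are forgotten.* Starting from any visit, iterate (5) with $\Phi=0$, arrival values 1, light values 0 and no sources. Divide the heavy anchors into groups: the set $S$ and the remaining single anchors.

The parent of a group is the group containing the predecessor of its first track anchor. The parent of $H_1$ is the constant 1. By (i)–(iii), three consecutive visits change the minimum $m_G$ on a group $G$ to at least

$$(1-C/M)\,m_G+(c/M)\,m_{\mathrm{parent}(G)} .$$

For $G=S$, the second term reaches $H_{g-1}$ in the first visit, $Z$ in the second, and all of $S$ in the third.

There are $O(1)$ groups. By induction along the track, all values are at least a positive constant after $O(M)$ visits. The coefficients in (5) sum to 1, so the corresponding product of matrices $X$ has row sums at most $1-c$. Consequently, any product of $j$ consecutive matrices $X$ has row sums $O(e^{-cj/M})$.

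*Step 4: comparison with the next level.* Let $k\ge1$, let $i$ rides at level $k$ be complete, and let $\mu$ be the current value of $\mu_{k+1}$.

Since the $j$-th most recent ride at level $k$, there have been $O(1+j/K^2)$ visits to level $k+1$. Indeed, level $k+1$ never overflows twice in a row, and each descent from it is followed by $\Theta(K^2)$ visits to level $k$ before the token returns.

By Step 2, the arrival value of that ride differs from $\mu$ by $O(\omega(1+j/M))$. Its light values differ from $\mu$ by $O(W(1+j/M))$. The initial heavy values differ from $\mu$ by at most $\lambda+O(\omega(1+i/M))$. Unrolling (5) and using Step 3 gives, for every heavy anchor $A$ of level $k$,

$$|\phi_A-\mu|\le C(\lambda+\omega)\Big[(1+i/M)e^{-ci/M}+\frac1M\sum_{j\ge0}(1+j/M)e^{-cj/M}\Big]=O(\lambda+\omega).\tag6$$

By (i), this also holds during a ride.

For $k=0$ there may be $O(1+j)$ visits to level 1. However, with (6) for level 1, the first argument of Step 2 shows that $\mu_1$ changes by only $O((\lambda+\omega)/M)$ per visit. So (6) holds for $k=0$ as well.

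For (b), use the same expansion of $\mu_k-\mu$. The arrival and light terms contribute $O(\omega)$. The initial and source terms are each at least $-o(1)$. If $i\le M$, the initial values have total coefficient at least $c$ by (i), so they contribute at least $c\lambda-o(1)$. If $i>M$, each of the last $M$ rides adds at least $c\lambda/M$ to the timer. By (i) and (ii), a constant fraction of each addition is still present in $\mu_k$. This proves (b).

*Step 5: the token and the counters.* During a ride, the token averages its own value with heavy values and gives weight $O(K^9/M)$ to light ones. Its own coefficient is at most $2/3$. By Step 2 and (6), it stays within $O(\lambda+\omega)$ of $\mu_k$.

In case (c) this holds up to the throw. Summing (6) over the levels gives $|\mu_k|=O(K\omega)=O(1/K)$. Together with Step 2, this proves (c).

In case (a) it includes the throw. The only values not yet bounded are those of the counters and of the token outside rides. Since the last reset of $C_k$, that counter and the token leaving level $k$ have taken convex combinations of values already bounded, with total sources $O(K^3/M)$. During that time, $\mu_k$ has moved by $O(K^2W/M)$. The subsequent entry involves only these values and those bounded in Step 2.

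Thus all values listed in (a) are within $C_1(\lambda+\omega)$ of $\mu_k$, for a constant $C_1\ge1$. Taking $W=2C_1$ and $K$ large closes the induction. □

## D PROOF OF LEMMA 4.6

*Proof. Depths.* Suppose a base site gives weights $t_b$ to the other sites adjacent to it, and let $\tau=\sum_bt_b$. By Lemma 4.3(c), its new projection to circle $c$ is

$$\bar z_c=(1-\tau)z_c+\sum_bt_bz_{b,c},$$

up to $O(\tau/Q)$. The triangle inequality and projection onto the direction of $z_c$ give

$$0\le(1-\tau)|z_c|+\sum_bt_b|z_{b,c}|-|\bar z_c|\le\sum_bt_b\frac{|z_{b,c}-z_c|^2}{2|z_c|}.\tag7$$

Since $|z_c|\ge P\eta/4\pi$, the right sides sum to at most $2\pi\tau\varepsilon^2/(P\eta)$.

All copies of the token adjacent to a member have the same depths. So, for fixed coefficients $v_c\in[-1,1]$, the quantity $\sum_cv_c\rho_c$, averaged over the members of each anchor, satisfies (3). It meets the assumptions of Lemma 4.5(a) with $C_0=7\varepsilon^2/\eta$.

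Different members of one anchor follow the same contraction with sources $O(1/P)$, so their values differ by $O(1/P)$. As the $v_c$ are arbitrary, depth vectors at levels at most 2 apart are within $4C_1\lambda+o(1)$. Choose $\lambda$ so that $4C_1\lambda<\sqrt\delta/2$. Summing over the levels then also bounds all depths by $K$.

For the total depth, (7) shows that all sources are at least $-O(1/Q)$. A timer member sees two copies of the token at angles $\pm2\pi/P$ on its own circle. Its source is therefore at least

$$(1-o(1))\,\frac{P\ell_Z}{2\pi}\Big(1-\cos\frac{2\pi}P\Big)\ge\frac\varepsilon P .$$

So Lemma 4.5(b) applies. Total depths at levels at least $L/2$ apart differ by at least $\tfrac12c_1\lambda(L/2-1)-4C_1\lambda$. This exceeds $2\varepsilon\sqrt N$ for large $L$, because $N$ is proportional to $L$.

*Remainders.* The norm of the remainder is constant on orbits. By Lemma 4.3(c), it is bounded by the solution of (3) with zero initial values, $\theta_A=1$ and constant sources $O(1/Q)$. By Lemma 4.5(a) and linearity, that solution is $O(KM/Q)=o(Q^{-1/2})$.

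*Engine blocks.* Fix one of $\alpha,\beta,\sigma$ in one block, and subtract its neutral value. The result satisfies (3) without sources, with $\theta_A=\sin(u)/u$ for $u=\phi_A-\phi$, and $\theta_A=1$ if $u=0$.

The exception is a throw by an engine that owns this block. Give such an engine an auxiliary value that follows (3), and regard the token's new value as arbitrary. The entry condition in Definition 4.4 gives $1-\theta_{O_k}=O(K^{-2})$. So Lemma 4.5(c) applies.

It remains to treat an engine's own block. By symmetry, all its triples are permutations of one triple $(\beta_E,\alpha_E,\alpha_E)$. In a throw,

$$\beta_E'=\beta_E+\frac{q\sin(\beta-\beta_E)+\sin(\sigma-\beta_E)}{M_E/3+q+1},$$

where $(\alpha,\beta,\sigma)$ is the token's block. The same equation holds with $\alpha$ in place of $\beta$.

By (2), a neutral token leaves $(\beta_E,\alpha_E)=(2a,-a)$ fixed. The map is increasing in every argument and commutes with a common translation. The token is within $O(1/K)$ of neutral before every throw, so the engine stays within the same distance of its initial values.

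The claim about $B_k$ and $O_k$ follows from the last statement of Lemma 4.5. □

## E PROOF OF LEMMA 4.7

*Proof.* We follow a visit and maintain the position estimates below as part of the induction.

By Lemma 4.3(c), the token's new $(w,\xi)$ is the mass-weighted mean over itself and the anchors it sees, up to $O(1/Q)$. We say that it *lands* at the new $w$. A seen timer or engine moves its $(w,\xi)$ a fraction $\kappa_A$ of the way to the token, with error $O(\kappa_A/Q)$.

Timers and engines are seen only after steps in which pinned anchors have weight at least $0.99$. Hence errors in $\xi$ do not accumulate. Together with the positions found below, this gives condition 4.

We determine what the token sees from Lemma 4.3(b). Nonzero powers of stations have absolute value at least $\gamma^2=\Theta(\varepsilon^2)$. Moving $O(\eta)$ away from a station changes them by $O(\varepsilon^4)$. The terms involving $\zeta$, $\delta$ and the enlarged radii of $B_k$ and $O_k$ are smaller still. Near a station, the table in Lemma 4.1 therefore decides which light anchors are seen, except for its two entries of power 0. Along a track, the properties in Section 4.1.1 exclude all anchors not permitted by Definition 4.4.

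*The ride.* Before each step of a ride, $\zeta=o(1)$ by Lemma 4.6. Suppose the token is within $\eta/20$ of $p_j$, where $j<J$. Among the $H_i$, it can see only $H_{j-1},H_j,H_{j+1}$. It sees $H_{j+1}$ unless $p_j$ is a gate.

When it sees $H_{j+1}$, every other heavy anchor it sees is within $8\eta$ of $p_{j+1}$ and is lighter by a factor of at least $\Lambda$. The light anchors have weight $o(1)$. So the token lands within $\eta/20$ of $p_{j+1}$.

The engine is pulled only towards points within $\eta/20$ of $y_k$, so it stays within $\eta/10$ of $y_k$. It is therefore seen at $p_J$ and at no earlier track point.

*The waits.* Let $p_j$ be a gate. Inductively, the timer's position $z$ is within $o(1)$ of the line through the gates and within $\eta/50$ of the other gate's stop.

The token first lands at $Y_j(z)+o(1)$, shifted towards $p_{j-2}$ by the weight of $H_{j-2}$. This shift is away from $p_{j+1}$, so the token does not see $H_{j+1}$. It sees exactly the anchors prescribed for a wait, and from then on it lands at $Y_j(z)+o(1)$.

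The timer approaches the token at rate $(4+o(1))/M$. As $z$ moves along the line towards $p_j$, the quantity $\|Y_j(z)-p_{j+1}\|^2$ decreases with slope at least $\eta\Lambda^{-j}$. By the choices of $\delta$ and of the radius of $H_{j+1}$, the wait ends when $z$ is within $\eta/100$ of the stop.

The timer's distance from the token thus falls from $(5\pm0.1)\eta$ to $(3\pm0.1)\eta$. This takes between $M/10$ and $M/6$ steps. Its distance from the line shrinks by a constant factor, up to an error $o(1)$. Outside the waits it moves by $O(1/M)$ per visit. This maintains the assumption on $z$.

*The throw.* The engine has weight at least $0.998$. By Lemma 4.6, in the engine's block the token's new $\sigma$ is this weight times $\tfrac13(\sin2a-2\sin a)$, up to $o(1)$. Its entry of $\zeta$ therefore lies in $[0.99h,1.01h]$. Its $\alpha$ and $\beta$ change by at most $2a/q+o(1)$, and it lands within $\eta/5$ of $y_k$.

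Since $h>3\eta$ and the timer is far away, the token now sees no heavy anchor. It sees only $C_k$.

Until the next ride, the token's engine coordinates are convex combinations of its own and those of light anchors. The counter $C_k$ meets the token only during rides and in the two steps after a throw at level $k$. So only the block of $E_k$ can be exceptional for $C_k$, or for the token before its next ride. This gives condition 3.

*The exit.* Let $x$ be the entry of $\zeta_{C_k}$ for this block. The token lands at $c_k+o(1)$. Since $|u-\sin u|\le|u|^3/6$, its own entry of $\zeta$ is now within $h^3+o(1)$ of $x$. It sees $C_k$ and $U_k$.

The station $c_k$ has power 0 with respect to the ball of $b_{k-1}$, and the squared radius of $B_{k-1}$ is enlarged by $\vartheta^2$. So, for $k\ge1$, the token sees $B_{k-1}$ if $x\le\vartheta/2$, and it does not if $x\ge2\vartheta$. Between these values either outcome is allowed.

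If it sees $B_{k-1}$, a visit to level $k-1$ begins. Otherwise it lands at $u_k+o(1)$, and the level overflows. For $k<K$ it then sees exactly $U_k$ and $B_{k+1}$. At level 0 only the overflow is possible.

We have $x=o(1)$ initially and after each visit to level $k+1$. A visit to level $k$ changes $x$ by $O(K^{-2})$. While $x\le2\vartheta+o(1)$, the thrown token raises $x$ by at least $0.9h\kappa_{C_k}$. There are at most $J+2$ other contacts, and each lowers $x$ by at most $(2\vartheta+o(1))\kappa_{C_k}$. The net increase is at least $h\kappa_{C_k}/2$. Hence a level $k\ge1$ overflows after $\Theta(K^2)$ visits.

*The entry.* After the first step in which it sees $B_k$, the token's $w$ is within $O(K^{-3})$ of $b_k$. Its $\xi$ is within $O(K^{-3})$ of the centroid of $B_k$, and its depths are within $O(K^{-3})$ of those of $B_k$. These bounds persist while it sees only $B_k$. The only other anchor it can see is $O_k$.

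Let $\Delta$ be the distance between the token and $O_k$ in the engine blocks. By (4) and Lemma 4.6, the squared distance from the token to a member of $O_k$ is

$$\ell_{O_k}^2+\frac{\ell_{B_k}^2}q+\|b_k-o_k\|^2+\Delta^2+O(K^{-3})=\varepsilon^2-K^{-2}+\Delta^2+O(K^{-3}).$$

So the token sees $O_k$ only if $\Delta\le2/K$, and it does see $O_k$ if $\Delta\le1/(2K)$.

Each step with $B_k$ alone at least halves the token's engine-coordinate differences from $B_k$. The engine coordinates of $B_k$ and $O_k$ agree up to $O(K^{-2})$. Hence the token sees $O_k$ within $O(\log K)$ steps. It lands at $o_k+o(1)=p_0+o(1)$, and the next ride begins. □
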